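# Accurate Polynomial Evaluation Requires Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether comparisons are needed to evaluate a real polynomial with small relative error in rounded arithmetic. Demmel, Dumitriu and Holtz conjectured in 2005 that programs with branching can accurately evaluate strictly more polynomials than programs without it. We prove this conjecture. The Motzkin sextic can be evaluated accurately on $\mathbb R^3$ with one comparison, yet no branch-free program stays within any constant factor of it, even with division and all polynomial operations of degree at most five. More generally, for every finite set of polynomial operations and every $b\ge1$, some polynomial needs exactly $b$ comparisons. In classical arithmetic, the worst case over accurately evaluable polynomials in $N$ variables lies between $\Omega(N)$ and $O(N\log N)$ comparisons. The least number of variables that can force a branch is three, and the least degree is four. Our approach resembles robustness analysis under model shifts: we regard a program as a network with interval weights and sample its realizations at a fixed input.

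## 1 Introduction

Avoiding cancellation is a basic concern of numerical computing. Two formulas for the same polynomial can behave very differently once each operation is rounded. Consider the Motzkin polynomial

$$x_0^6+x_1^2x_2^2\,(x_1^2+x_2^2-3x_0^2).$$

As written, it loses all its correct digits near the zero $(1,1,1)$. Expanding it in the differences $x_i^2-x_0^2$ repairs this, but creates a new cancellation near $(0,1,0)$. A programmer would keep both formulas and test which one to use. It is less clear whether the test is necessary, or whether a third formula, perhaps much longer, works everywhere.

Demmel, Dumitriu and Holtz [2] developed a theory of such questions in the traditional model of rounding, where every result is multiplied by an arbitrary factor close to one. They conjectured that branching strictly enlarges the set of accurately evaluable polynomials [2, §2.4]. A proof has to exclude programs of every size, including those that reuse rounded values so that their errors are correlated.

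In this paper, we settle the conjecture with an argument that has a parallel in the work of Marzari, Leofante, Cicalese and Farinelli [7] on robust counterfactual explanations. They fix the input of a network, let all its weights vary in intervals of a common width, and sample weights to estimate the output range from inside. A rounded program is such a network, as we explain in §3. We show that, for these networks, one sample matches a symbolic upper bound on the output, up to a factor that does not depend on the input. This turns accuracy into a condition on products of polynomials.

More specifically, in §4 we state our main lower bound and derive the conjecture for every finite instruction set, together with a strict hierarchy in the number of comparisons. In §5 we prove the sampling lemma and give the matching one-comparison program. Finally, in §6 we show that the lower bound is optimal up to a logarithmic factor, and we determine the least dimension and degree in which branching matters. Proofs that are sketched in the text are given in full in the supplementary material.

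## 2 Related Work

The closest work is [2], surveyed in [3]. It gives necessary conditions on the zero set of an accurately evaluable polynomial, both for classical arithmetic and for additional "black-box" operations. Our Lemma 4 can be seen as a quantitative counterpart of those conditions. On $\mathbb C^n$, the authors characterize the homogeneous integer polynomials that are evaluable in classical arithmetic, and branching makes no difference there. On $\mathbb R^n$, they prove a necessary condition for branch-free programs and a sufficient condition for programs that branch [2, Theorems 4.44 and 4.46]. They also describe a program with eight cases for the Motzkin polynomial, and with $2^n$ cases in $n$ variables. To our knowledge, no polynomial has been shown to need more than one case on $\mathbb R^n$.

Our examples come from the theory of nonnegative forms. The main family is due to Motzkin [8], and the quartic of §6 was studied by Lax and Lax [6]. Choi and Lam [1] and Reznick [9, 10] proved that forms of Motzkin's type are extremal among nonnegative forms. Lemma 10 adapts their argument from exponents and zeros.

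In another line of work, Smale [12] bounded the number of branches needed for root finding. His obstruction is topological and applies in exact arithmetic, where polynomial evaluation needs no branches. Methods that exploit the bits of floating-point numbers, such as Shewchuk's [11], lie outside the model considered here.

Plausible model shifts were studied through interval networks by Jiang et al. [5] and through sampled realizations by Marzari et al. [7]. We take the latter's fixed-input viewpoint, and our sampling resembles theirs, but we use none of the theorems of these papers. Their statistical guarantee concerns one input, whereas we need an estimate that is uniform over all inputs.

## 3 Background

**Programs.** An *instruction set* $G$ is a possibly infinite set of real polynomials that contains $a+b$ and $ab$. *Classical arithmetic* has only these two operations. Negation is exact, so subtraction is always available. Constants may be built into additional operations, such as $a-\sqrt2$.

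**Definition 1** (following [2]). A *$G$-program* $\Pi$ with inputs $x_1,\dots,x_N$ is a finite rooted tree. An *operand* at a node is $0$, $\pm x_i$, or plus or minus the value of an operation node above it. There are three kinds of nodes:

- an *operation node* $v$ has one child and the value $w_v\,g(o_1,\dots,o_r)$, where $g\in G$, the $o_i$ are operands, and $w_v$ is the *weight* of $v$;
- a *comparison* tests $o_1<o_2$ exactly and has two children;
- a *leaf* returns an operand.

The output is denoted by $\Pi(x,w)$. The program is *branch-free* if it has no comparisons.

Values may be reused freely, and a three-way comparison counts as two comparisons. Each operation node has a value $v(x,w)$ for all $(x,w)$, whether or not the run visits it.

**Rounding errors as model shifts.** The weight $w_v$ is the usual rounding factor $1+\delta_v$. For $0<\epsilon<1$, let $\Delta_\epsilon$ be the box in which every weight ranges over $[1-\epsilon,1+\epsilon]$. In the terminology of [7], it describes the plausible shifts of the exact program in the maximum norm, and each $w\in\Delta_\epsilon$ gives a *realization*.

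**Definition 2** ([2, Definition 2.1]). A program $\Pi$ is *accurate* for a polynomial $p$ on $D\subseteq\mathbb R^N$ if for every $\eta\in(0,1)$ there is an $\epsilon$ such that

$$|\Pi(x,w)-p(x)|\le\eta\,|p(x)|\qquad\text{for all }x\in D,\ w\in\Delta_\epsilon.$$

As in [2], the domain is $\mathbb R^N$ unless stated otherwise. Our lower bound holds under a much weaker requirement.

**Definition 3.** A program $\Pi$ *coarsely approximates* $p$ if there are $\kappa\ge1$, $\epsilon\in(0,1)$ and an open cube $U$ centered at the origin such that

$$|p(x)|/\kappa\le|\Pi(x,w)|\le\kappa\,|p(x)|\tag{1}$$

for all $x\in U$ and $w\in\Delta_\epsilon$.

**Dominated sums.** We call $x_i$ and $x_i\pm x_j$, for $i\ne j$, the *allowable forms*. Each is computed with at most one rounding. Suppose that $p$ is a sum of integer multiples of nonempty products of allowable forms. We say that the sum is *dominated on $D$* if every summand is at most a constant times $|p|$ in absolute value on $D$.

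A dominated sum gives a branch-free classical program that is accurate on $D$. Indeed, each summand is obtained with relative error $O(\epsilon)$, using repeated addition for its coefficient. The total error is then $O(\epsilon)$ times the sum of the absolute values of the summands [4], which is $O(\epsilon)|p|$.

## 4 Branching is Necessary

In this section, we address the following conjecture.

> **Branching Conjecture** (Demmel, Dumitriu and Holtz [2, §2.4]).
> Some polynomial has an accurate program, but no accurate branch-free program.

For $n\ge2$, let

$$M_n(x_0,\dots,x_n)=x_0^{2n+2}+x_1^2\cdots x_n^2\,\bigl(x_1^2+\dots+x_n^2-(n+1)x_0^2\bigr).$$

Thus $M_2$ is the sextic of §1. Let $P_{n,k}$ be the product of $k$ copies of $M_n$ in disjoint sets of variables.

A polynomial is *$n$-small* if it has degree at most $2n+1$ or involves at most $n$ variables. An instruction set is $n$-small if all its members are. Every finite instruction set is $n$-small for some $n$. Fused multiply-add, sums and dot products of any length, and determinants of order at most five are all $2$-small.

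**Theorem 1.** *Let $n\ge2$, $k\ge1$ and $K=2^n+n$.*

1. *$P_{n,k}$ has an accurate classical program that makes $k$ comparisons.*
2. *If $G$ is $n$-small, every $G$-program that coarsely approximates $P_{n,k}$ has at least $\bigl(\frac K{K-1}\bigr)^k$ reachable leaves. Hence some run makes at least $k\log_2\frac K{K-1}$ comparisons.*

*Proof sketch.* Part 1 uses the program of §5.2 once for each factor.

For part 2, sampling a realization shows that at every input, $|P_{n,k}|$ is comparable to the largest of finitely many *terms* attached to some leaf. Each term is a product of $n$-small polynomials.

We probe one copy of $M_n$ along $K$ families of curves that approach its zeros. A form of degree $2n+2$ that vanishes as fast as $M_n$ along all of them is a multiple of $M_n$. Since $M_n$ is irreducible, no product of $n$-small polynomials is such a multiple. It follows that every leaf fails on some probe, so one probe eliminates at least a fraction $1/K$ of the leaves. We pass to the limit along that probe and repeat with the next copy. After $k$ rounds, at least one leaf must remain. The complete proof is in §A.1. ∎

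Theorem 1 gives the conjecture in a strong form.

**Theorem 2.** *The Branching Conjecture holds for classical arithmetic, and for every instruction set $G$ of bounded degree or bounded arity. Moreover, for every such $G$ and every $b\ge1$, some integer polynomial has an accurate $G$-program making at most $b$ comparisons, but none making at most $b-1$.*

*Proof.* Choose $n\ge2$ such that $G$ is $n$-small. Let $b_k$ be the least worst-case number of comparisons of an accurate $G$-program for $P_{n,k}$. By Theorem 1, $b_1=1$, which proves the conjecture, and $b_k\to\infty$. One more factor can be evaluated with one more comparison, so $b_{k+1}\le b_k+1$. The sequence therefore takes every positive integer value. ∎

The model of [2] excludes division. The separation survives if we add it, along with functions such as $\exp$, $\log$ and $\sin$. The proof is in §A.2.

**Proposition 3.** *Let $\Pi$ be a branch-free program using $n$-small operations, rounded divisions and rounded functions of one variable. Suppose that, in the exact run at $x=0$, every divisor is nonzero and every function is real analytic at its argument. Then $\Pi$ does not coarsely approximate $M_n$.*

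The condition on divisors holds for any program that is defined on the whole domain.

## 5 Accuracy under Sampled Realizations

We now develop the tools behind Theorem 1. We first describe the size of a typical realization, and then present the program for $M_n$.

### 5.1 One Sample Suffices

Let $v$ be an operation node. Let $v_1,\dots,v_s$ be the distinct operation nodes among its operands, ordered from the root down. Treating their values as indeterminates and collecting like monomials, write

$$g(o_1,\dots,o_r)=\sum_\beta c_\beta(x)\,v_1^{\beta_1}\cdots v_s^{\beta_s}.\tag{2}$$

**Definition 4.** The set $T(v)$ of *terms* of $v$ consists of all products of a nonzero $c_\beta$ with $\beta_l$ members of $T(v_l)$ for each $l$, repetitions allowed. We put $T(-v)=T(v)$, $T(\pm x_i)=\{x_i\}$ and $T(0)=\emptyset$. The terms of a leaf are those of the operand it returns.

For a finite set $T$ of polynomials, let $\|T\|(x)=\max_{m\in T}|m(x)|$, with $\max\emptyset=0$. By construction,

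$$\|T(v)\|=\max_\beta\,|c_\beta|\prod_l\|T(v_l)\|^{\beta_l}.\tag{3}$$

If $G$ is $n$-small, then so is each $c_\beta$, and every term is a product of $n$-small polynomials. In classical arithmetic, every term is an integer multiple of a product of allowable forms.

The triangle inequality bounds $|v|$ by a constant times $\|T(v)\|$. The next lemma shows that a sampled realization also satisfies the reverse bound.

**Lemma 4.** *For every program and every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For each input $x$, with probability at least $1/2$ over a uniformly sampled $w\in\Delta_\epsilon$, all operation nodes satisfy*

$$\|T(v)\|(x)/C\le|v(x,w)|\le C\,\|T(v)\|(x).$$

*Proof.* Let $h(z)=\sum_e h_ez^e$ be a real polynomial of degree at most $E$. Let $\omega$ be uniform in $[1-\epsilon,1+\epsilon]$, and let $\rho>0$. We claim that

$$\sum_e|h_e|\,\omega^e\le(1+4/\rho)^E\,|h(\omega)|\tag{4}$$

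with probability at least $1-E\rho/\epsilon$.

This is trivial if $h=0$. Otherwise, factor $h=c\prod_j(z-\zeta_j)$ over $\mathbb C$. The left side of (4) is at most $|c|\prod_j(\omega+|\zeta_j|)$. With the stated probability, $|\omega-\zeta_j|\ge\rho$ for all $j$. In that case,

$$\omega+|\zeta_j|\le2\omega+|\omega-\zeta_j|\le(1+4/\rho)\,|\omega-\zeta_j|,$$

which proves the claim.

Now fix $x$, and let $E$ bound the degrees of the operations in the program. For $s\ge1$, write (2) as $f=\sum_ef_e(v_1,\dots,v_{s-1})\,v_s^e$. Condition on the weights of the nodes above $v_s$. This fixes all the $f_e$, and it makes $v_s$ a fixed multiple of its own weight, which is still uniform. By (4),

$$\sum_e|f_e|\,|v_s|^e\le(1+4/\rho)^E\,|f|$$

except with probability $E\rho/\epsilon$. Apply the same argument to each $f_e$ and the operand $v_{s-1}$, and continue up to $v_1$.

The total number of applications, over all nodes, is bounded in terms of the program alone. By the union bound, we can choose $\rho$, independently of $x$, so that all of them succeed with probability at least $1/2$. Every node then satisfies

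$$|f|\le\sum_\beta|c_\beta(x)|\prod_l|v_l|^{\beta_l}\le(1+4/\rho)^{Es}\,|f|.$$

Since $v=w_vf$, the lemma follows from (3) by induction from the root. ∎

The union bound needs no independence between different operands, so reuse of values causes no difficulty. Since the lemma holds at all nodes at once, it also applies to whichever leaf the sample reaches.

**Lemma 5.** *Suppose that (1) holds for all $x\in D$ and $w\in\Delta_\epsilon$. Then there is a constant $C$ such that, for every $x\in D$, some reachable leaf $\lambda$ satisfies*

$$|p(x)|/C\le\|T(\lambda)\|(x)\le C\,|p(x)|.$$

*Proof.* Given $x$, choose a realization as in Lemma 4, and let $\lambda$ be the leaf it reaches. Combine Lemma 4 with (1). ∎

### 5.2 The One-Comparison Algorithm

Put $\pi=x_1^2\cdots x_n^2$ and write $M_n=B-S$, where

$$B=x_0^{2n+2}+\pi\sum_{i=1}^nx_i^2,\qquad S=(n+1)\,\pi x_0^2.$$

If $S>0$, the $n+1$ positive numbers

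$$z_0=x_0^{2n}/\pi,\qquad z_i=x_i^2/x_0^2\quad(1\le i\le n)\tag{5}$$

have product $1$ and mean $B/S$. The arithmetic–geometric mean inequality gives $M_n\ge0$. It also shows that the only zeros with $x_0\ne0$ are the points with $|x_0|=\dots=|x_n|$. There are further zeros on the subspaces $x_0=x_i=0$.

For a second formula, let $\xi=x_0^2$ and $u_i=(x_i-x_0)(x_i+x_0)$. Let $e_j$ be the elementary symmetric polynomials in $u_1,\dots,u_n$, with $e_{n+1}=0$. Then

$$M_n=\xi^{n+1}+(e_1-\xi)\prod_{i=1}^n(\xi+u_i)=\sum_{j=2}^{n+1}\xi^{\,n+1-j}\,(e_1e_{j-1}-e_j).\tag{6}$$

Algorithm 1 chooses between the two formulas, using an integer $a$ that depends only on $n$.

> **Algorithm 1.** Evaluation of $M_n$
>
> 1. Compute $B$, $S$, $aB$ and $(a+1)S$ as sums of nonnegative products.
> 2. **If** $aB<(a+1)S$, evaluate the right side of (6) monomial by monomial in $\xi,u_1,\dots,u_n$, and **return** the result.
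> 3. **Else return** $B-S$.

**Proposition 6.** *For $a$ large enough, Algorithm 1 is accurate for $M_n$ on $\mathbb R^{n+1}$.*

*Proof.* We have $e_1^2-e_2=(e_1^2+\|u\|^2)/2\ge\|u\|^2/2$, in the Euclidean norm. The other parts of (6) have degree at least three in $u$. Hence there is a $\theta\in(0,1)$ such that $\|u\|\le\theta\xi$ implies $M_n\ge\xi^{n-1}\|u\|^2/4$. On that region, every monomial on the right of (6) is $O(\xi^{n-1}\|u\|^2)$, so the sum is dominated.

The sets of positive vectors $z$ with product $1$ and mean at most $1+2/a$ are compact, and they decrease to $\{(1,\dots,1)\}$ as $a\to\infty$. By (5), we can fix $a$ such that $S>0$ and $B/S\le1+2/a$ imply $\|u\|\le\theta\xi$.

Both sides of the comparison are computed with relative error $O(\epsilon)$. For small $\epsilon$, a successful test therefore implies $S>0$ and $B/S\le1+2/a$, and line 2 evaluates a dominated sum. A failed test implies $S\le\frac{2a+1}{2a+2}B$. Then $S\le B\le(2a+2)M_n$, and line 3 evaluates a dominated sum. ∎

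## 6 How Much Branching is Needed

We now return to classical arithmetic and ask how far the separation can go.

### 6.1 The Worst Case

A *chamber* is a region of $\mathbb R^N$ on which the signs of the $x_i$ and an order $|x_{\sigma(1)}|\le\dots\le|x_{\sigma(N)}|$ are fixed. On a chamber we use the coordinates

$$y_1=|x_{\sigma(1)}|,\qquad y_i=|x_{\sigma(i)}|-|x_{\sigma(i-1)}|\quad(i\ge2).$$

They range over $y\ge0$ and are allowable forms up to sign. For a polynomial $f$, let $f^+$ be the sum of the absolute values of its monomials, coefficients included, in these coordinates.

**Proposition 7.** *Every polynomial with an accurate classical program on $\mathbb R^N$ has one that makes at most $N+N\lceil\log_2N\rceil$ comparisons. Some such polynomial requires at least $\lfloor N/3\rfloor/4$ comparisons.*

*Proof.* For the lower bound, let $N\ge3$ and take $P_{2,\lfloor N/3\rfloor}$. Unused inputs can be set to zero, so Theorem 1 applies. Here $K=6$ and $\log_2(6/5)>1/4$.

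For the upper bound, let $p$ have an accurate classical program. Its exact runs reach some leaf on a set with nonempty interior. So $p$ equals the polynomial computed at that leaf. In particular, $p$ has integer coefficients and $p(0)=0$. We claim that, for some constant $C$,

$$p^+\le C\,|p|\quad\text{on every chamber.}\tag{7}$$

Fix a chamber, a point $y\ge0$, and the box $Q=\prod_i[y_i,2y_i]$. Up to sign, each allowable form is a nonnegative combination of the $y_i$. Every term $m$ therefore satisfies $|m(y)|\le|m|\le2^{\deg m}|m(y)|$ on $Q$.

By Lemma 5, the nonzero values of $|p|$ on $Q$ lie in at most $J$ intervals of the form $[c,Rc]$ with $c>0$, where $J$ and $R$ depend only on the program. Since $Q$ is connected, the values of $|p|$ on it form an interval. Thus $\max_Q|p|\le R^J|p(y)|$.

By equivalence of norms, the coefficients of $z\mapsto p(y_1z_1,\dots,y_Nz_N)$ are bounded by a constant times its maximum absolute value on $[1,2]^N$. This proves (7).

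It now suffices to find the signs of the inputs, sort their absolute values, and evaluate the expansion of $p$ in $y$. By (7), this is a dominated sum. ∎

### 6.2 The Smallest Examples

**Theorem 8.** *In classical arithmetic, among the polynomials that have an accurate program but no accurate branch-free program, the least number of variables is three and the least degree is four.*

*Proof.* The polynomial $M_2$ has three variables. For degree four, consider the symmetric form [6]

$$A=\sum_{i=1}^5\prod_{j\ne i}(x_i-x_j).$$

Sort the inputs so that $x_1\ge\dots\ge x_5$. The first two summands add up to

$$(x_1-x_2)\Bigl(\prod_{j\ge3}(x_1-x_j)-\prod_{j\ge3}(x_2-x_j)\Bigr),$$

which has nonnegative coefficients in the differences $x_i-x_{i+1}$. The same holds for the third summand and, symmetrically, for the sum of the last two. So $A\ge0$, and after sorting it is a dominated sum.

Suppose that $A$ has an accurate branch-free program. Lemma 5 gives a product $m$ of allowable forms with $|m|\le CA$ on $\mathbb R^5$. By homogeneity, $m$ has exactly four factors.

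Each of the ten partitions of the indices into a pair and a triple defines a plane, on which the coordinates are constant within each part. The nonnegative form $A$ vanishes on these planes, and hence vanishes there to second order. So does $m$. Considering a generic point of each plane, we see that at least two factors of $m$ vanish identically on it. This requires $20$ incidences between factors and planes.

However, $x_i-x_j$ vanishes on exactly four of the planes, while $x_i$ and $x_i+x_j$ vanish on none. There are at most $16$ incidences, a contradiction.

In §A.3 we show that branching can always be removed in at most two variables, and in degree at most three. ∎

## 7 Conclusions

We studied the role of comparisons in accurate polynomial evaluation and proved the conjecture of Demmel, Dumitriu and Holtz. Sampling a realization at a fixed input showed that each leaf of a program behaves like the largest of finitely many products. The zeros of the Motzkin forms then forced exponentially many leaves for their products. As a result, no finite set of polynomial operations removes the need for branching, and every additional comparison enlarges the class of evaluable polynomials.

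Several questions remain. Firstly, we have not closed the gap between $\Omega(N)$ and $O(N\log N)$ comparisons. Secondly, our examples for the linear lower bound have degree linear in $N$, and it would be interesting to obtain the same bound in fixed degree. Finally, with division we proved only that one comparison can be necessary, and we leave the corresponding hierarchy open.

## A Supplementary Material

### A.1 The proof of Theorem 1

Fix $n\ge2$, and write $M=M_n$, $d=2n+2$ and $x=(x_0,\dots,x_n)$. Any further variables are denoted by $y$. We call a polynomial *split* if it is a nonzero product of $n$-small polynomials. The next three lemmas give the properties of $M$ that we need.

**Lemma 9** (Irreducibility). *The form $M$ is irreducible over $\mathbb R$. Consequently, it divides no split polynomial in $\mathbb R[x,y]$.*

*Proof.* Suppose that $M=fg$ with $f$ and $g$ of positive degree. Both are homogeneous. Let $\bar f$ and $\bar g$ be their restrictions to $x_0=0$, so that

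$$\bar f\bar g=x_1^2\cdots x_n^2\,(x_1^2+\dots+x_n^2).$$

The last factor is irreducible over $\mathbb R$, so we may assume that $\bar f$ is a monomial.

For $i\ge1$, setting $x_i=0$ in $M=fg$ gives $x_0^d$. Both $f$ and $g$ thus restrict to constant multiples of positive powers of $x_0$, and $x_i$ divides both $\bar f$ and $\bar g$. It follows that $\bar f=c\,x_1\cdots x_n$ with $c\ne0$.

Hence $f$ takes both signs on the hyperplane $x_0=\tau$ for small $\tau>0$. But $M$ has only finitely many zeros on that hyperplane (§5.2), and the complement of a finite set in $\mathbb R^n$ is connected. This is a contradiction.

Finally, a nonzero multiple of $M$ has degree at least $2n+2$ and involves at least $n+1$ variables, so it is not $n$-small. Since $M$ is prime in $\mathbb R[x,y]$, the second claim follows. ∎

We define $K=2^n+n$ *probes*. Each is a substitution $x=\gamma_j(t,u)$, where $u=(u_0,\dots,u_n)$ are new variables:

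- for $s\in\{\pm1\}^n$, the probe $\gamma_s$ sets $x_0=u_0$ and $x_i=s_iu_0+tu_i$ for $i\ge1$;
- for $i\in\{1,\dots,n\}$, the probe $\gamma_i$ sets $x_0=tu_0$, $x_i=t^{n+1}u_i$, and $x_l=u_l$ for the other indices.

For $t\ne0$, each probe is an invertible linear function of $u$. For a nonzero $f\in\mathbb R[x,y]$, let $\nu_j(f)\ge0$ be the least exponent of $t$ in the polynomial $f(\gamma_j(t,u),y)$.

By inspection, $\nu_i(M)\ge d$. Also $\nu_s(M)\ge2$, because $M$ is nonnegative and vanishes on the line through $(1,s)$.

**Lemma 10** (Rigidity). *Let $f\in\mathbb R[x,y]$ be nonzero and homogeneous of degree $d$ in $x$. If $\nu_j(f)\ge\nu_j(M)$ for all $K$ probes, then $M$ divides $f$.*

*Proof.* Treating the coefficient of each monomial in $y$ separately, we may assume that $f\in\mathbb R[x]$. Write

$$f=\sum_{|\alpha|\le d}f_\alpha\,x_0^{d-|\alpha|}x_1^{\alpha_1}\cdots x_n^{\alpha_n}.$$

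The condition $\nu_i(f)\ge d$ says that $(n+1)\alpha_i\ge|\alpha|$ whenever $f_\alpha\ne0$. So a nonzero exponent that occurs has all entries at least $1$. If $|\alpha|>n+1$, it has all entries at least $2$. With $\mathbf 1$ the all-ones vector and $\mathbf e_i$ the unit vectors, the possible exponents are therefore

$$0,\qquad\mathbf 1,\qquad\mathbf 1+\mathbf e_i,\qquad2\cdot\mathbf 1+\beta\quad(\beta\ge0,\ |\beta|\le2).$$

The conditions $\nu_s(f)\ge2$ give $\sum_\alpha f_\alpha s^\alpha=0$ and $\sum_\alpha f_\alpha s^\alpha\alpha=0$ for all $s\in\{\pm1\}^n$. Distinct characters of $\{\pm1\}^n$ are linearly independent. Hence, within each class of exponents modulo $2$,

$$\sum f_\alpha=0\qquad\text{and}\qquad\sum f_\alpha\,\alpha=0.\tag{8}$$

A nonzero class contains at most one of the exponents $\mathbf 1$ and $\mathbf 1+\mathbf e_i$, and at most one of the exponents $2\cdot\mathbf 1+\beta$. Two distinct points are affinely independent, so (8) forces their coefficients to vanish.

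Since $n\ge2$, the zero class consists of $0$, $2\cdot\mathbf 1$, and the $n$ points $2\cdot\mathbf 1+2\mathbf e_i$. The last $n+1$ of these are affinely independent. The solutions of (8) in this class thus form a space of dimension at most one. It contains the coefficient vector of $M$, so $f$ is a multiple of $M$. ∎

**Definition 5.** A *cover* of a nonzero polynomial $p$ is a list $T_1,\dots,T_L$ of finite sets of split polynomials with the following property. There are a constant $C$, an open cube $U$ centered at the origin, and a nonzero polynomial $F$ such that, at every point of $U$ where $F\ne0$, some index $\lambda$ satisfies

$$|p|/C\le\|T_\lambda\|\le C\,|p|.\tag{9}$$

Every cover has $L\ge1$.

**Lemma 11** (Elimination). *Let $q\in\mathbb R[y]$ be nonzero. If $M(x)q(y)$ has a cover with $L$ sets, then $q$ has a cover with at most $(1-1/K)L$ sets.*

*Proof.* Let $T_1,\dots,T_L$, $C$, $U$ and $F$ be as in Definition 5.

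For a nonzero $m\in\mathbb R[x,y]$, let $e(m)$ be the least $x$-degree of its monomials, and let $\underline m$ be its part of $x$-degree $e(m)$. Taking this part commutes with products and preserves $n$-smallness. So $\underline m$ is split whenever $m$ is.

Choose an integer $H$ larger than every $\nu_j(\underline m)$, where $m$ is $M$ or a member of some $T_\lambda$. For these $m$, the least exponent of $t$ in $m(t^H\gamma_j(t,u),y)$ is

$$o_j(m)=H\,e(m)+\nu_j(\underline m).$$

Indeed, the parts of higher $x$-degree contribute only exponents of at least $H(e(m)+1)$. We say that $\lambda$ *survives* probe $j$ if $T_\lambda\ne\emptyset$ and

$$\min_{m\in T_\lambda}o_j(m)=o_j(M).$$

**No index survives every probe.** Suppose that $\lambda$ survives $j$, and take $m\in T_\lambda$ with $o_j(m)=o_j(M)$. By the choice of $H$, we have $e(m)=d$. By Lemma 9, $M$ does not divide $\underline m$. Lemma 10 then gives a probe $j'$ with $\nu_{j'}(\underline m)<\nu_{j'}(M)$. Thus $o_{j'}(m)<o_{j'}(M)$, and $\lambda$ does not survive $j'$.

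By averaging, some probe $j$ has at most $(1-1/K)L$ survivors. Fix this probe.

**The survivors give a cover of $q$.** For a nonzero $f\in\mathbb R[x,y]$, let $f^*(u,y)$ be the coefficient of the least power of $t$ in $f(t^H\gamma_j(t,u),y)$. Fix $u\in\mathbb R^{n+1}$ such that $M^*$, $F^*$ and all $m^*$ with $m\in\bigcup_\lambda T_\lambda$ remain nonzero as polynomials in $y$. Only a proper algebraic set of values of $u$ is excluded.

Now $M^*$ is a nonzero constant. Each $m^*$ is split, because the operation $f\mapsto f^*$ commutes with products, does not raise the degree in $y$, and introduces no new $y$-variables. For a survivor $\lambda$, put

$$T'_\lambda=\{m^*:\ m\in T_\lambda,\ o_j(m)=o_j(M)\}.$$

Let $F'$ be the product of $q$, $F^*$ and all the $m^*$ with $m\in\bigcup_\lambda T_\lambda$. Take $y$ with $(0,y)\in U$ and $F'(y)\ne0$.

For all small $t>0$, the point $(t^H\gamma_j(t,u),y)$ lies in $U$ and is not a zero of $F$. Hence a single index $\lambda$ satisfies (9), with $p=Mq$, along a sequence $t\to0$. Divide (9) by $t^{o_j(M)}$. The two outer expressions tend to the positive limits $|M^*q(y)|/C$ and $C|M^*q(y)|$.

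Each $m\in T_\lambda$ is asymptotic to $m^*(y)\,t^{o_j(m)}$, with $m^*(y)\ne0$. So the middle expression would tend to $0$ or to $\infty$ if $\lambda$ did not survive. Therefore $\lambda$ survives, and in the limit

$$|M^*q(y)|/C\le\|T'_\lambda\|(y)\le C\,|M^*q(y)|.$$

The constants do not depend on $y$, so the sets $T'_\lambda$ cover $q$. ∎

**Final part of the argument.** For part 1 of Theorem 1, run Algorithm 1 on each of the $k$ groups of variables and multiply the results. By Proposition 6, this program is accurate.

For part 2, let a $G$-program with $L$ reachable leaves coarsely approximate $P_{n,k}$. Its terms are split, because $G$ is $n$-small. By Lemma 5, the term sets of its reachable leaves form a cover of $P_{n,k}$. Applying Lemma 11 $k$ times gives a cover of the constant $1$ with at most $(1-1/K)^kL$ sets. Therefore $(1-1/K)^kL\ge1$.

If every run makes at most $b$ comparisons, then $L\le2^b$. This gives the bound on comparisons. ∎

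### A.2 The proof of Proposition 3

We write each additional operation as $g\cdot h$, where $g$ is a polynomial in one operand and $h$ is continuous and nonzero near the exact run at $x=0$.

For a division $o_1/o_2$, take $g=o_1$ and $h=1/o_2$. For a function $\varphi$ whose argument in that run is $c$, analyticity gives $\varphi(o)=(o-c)^eh(o)$ with $h(c)\ne0$, and we take $g=(o-c)^e$. If $\varphi$ vanishes identically near $c$, take $g=0$ and $h=1$.

By induction, all node values are continuous near $(x,w)=(0,\mathbf 1)$. We can therefore shrink the cube $U$ and the precision $\epsilon$ so that every $|h|$ lies between two positive constants on $U\times\Delta_\epsilon$. Shrinking preserves (1).

Define terms using the polynomials $g$, which are $n$-small. Each value is still its own weight times a function of $x$ and the weights above it. The proofs of Lemmas 4 and 5 thus apply for $x\in U$, with the factors $h$ absorbed into the constants.

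A branch-free coarse approximation of $M_n$ would now give a cover with one set. By Lemma 11, the constant $1$ would have a cover with no sets, which is impossible. ∎

### A.3 The rest of the proof of Theorem 8

Let $p\ne0$ have an accurate classical program. By the proof of Proposition 7, $p$ has integer coefficients, vanishes at the origin, and satisfies (7). We show that $p$ is a dominated sum on $\mathbb R^N$ if $N\le2$ or $\deg p\le3$. The constant $C$ may change from line to line.

We use the standard inequality

$$f^+g^+\le C\,(fg)^+,\tag{10}$$

where $C$ depends only on $N$ and the degrees. To see it, note that by compactness the coefficient $\ell_1$-norm of a product of two polynomials of bounded degree and norm one is bounded away from zero. Apply this after rescaling the variables by $y_1,\dots,y_N$.

*Case 1: at most two variables.* We may assume that $N=2$. Write each nonzero homogeneous part of $p$ as $mr$, where $m$ is a product of allowable forms and $r$ is divisible by no allowable form. By Gauss's lemma, $r$ has integer coefficients. Let $e=\deg r$.

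On each chamber, $r$ is divisible by neither $y_1$ nor $y_2$, so it contains both $y_1^e$ and $y_2^e$. Thus $\|x\|^e\le Cr^+$. By (10) and (7),

$$|m|\,\|x\|^e\le C\,(mr)^+\le C\,p^+\le C\,|p|.$$

Expanding each $r$ in monomials of $x$ now writes $p$ as a dominated sum.

*Case 2: degree at most three.* Call a subspace cut out by allowable forms a *flat*. If a polynomial satisfying (7) vanishes at a point of a chamber, all its monomials vanish there. It then vanishes on the flat defined by the coordinates $y_i$ that are zero at that point. So its zero set is a finite union of flats.

Write $p=mr$, where $m$ is a product of allowable forms and $r\in\mathbb Z[x]$ is divisible by none. By (10) and (7), $|m|\,r^+\le C|m|\,|r|$. By continuity, $r$ also satisfies (7).

The zero set of $r$ is thus a finite union of flats. None is a hyperplane, by the choice of $m$, so the complement is connected. After a change of sign we may assume that $r\ge0$, and then $\deg r$ is $0$ or $2$. If it is $0$, we are done.

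Otherwise, let $r=r_0+r_1+r_2$ be the decomposition into homogeneous parts. By (7), $|r_i|\le Cr$ for each $i$. Scaling $x$ to infinity shows that $r_2$ is nonnegative and satisfies (7). Its kernel $V$ is a subspace and a finite union of flats, so it is a flat. Since $r\ge0$, the form $r_1$ vanishes on $V$.

On $V$, some coordinates are zero, and the others fall into classes that agree up to sign. Choose a representative of each class. Let $\ell_1,\dots,\ell_c$ be the zero coordinates together with the allowable forms that relate each remaining coordinate to its representative. These forms cut out $V$. With the representatives, they form a basis of the lattice of integer linear forms.

Hence $r$ is an integer polynomial in $\ell_1,\dots,\ell_c$, and $r_2$ is positive definite in these variables. We obtain $|\ell_i\ell_j|\le Cr_2\le Cr$. If $r_0=0$, then $r_1=0$, because $r\ge0$. If $r_0\ne0$, then $1\le Cr$, and so $|\ell_i|\le1+\ell_i^2\le Cr$.

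In both cases every monomial of $r$ in the $\ell_i$ is bounded by $Cr$. Multiplying by $m$ writes $p$ as a dominated sum, in which all products are nonempty because $p(0)=0$. ∎
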